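# Speedup Whenever Possible: Instance-Optimal Personalized Federated LSA

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated linear stochastic approximation (LSA), each of $N$ agents estimates the solution of its own linear system from $T$ noisy samples. Labbi, Mangold and Moulines (2026) obtained a linear speedup when all systems are nearly identical, and otherwise the single-agent rate multiplied by a heterogeneity factor. We determine the attainable error for every arrangement of the solutions. It is the cost of the best grouping of the agents plus the value of a linear program that measures how hard they are to tell apart. We introduce CP-LSA, a polynomial-time method that attains this error with one communication round and no knowledge of the heterogeneity. A matching lower bound holds even for methods that know the unlabelled distances between solutions within a factor of two. After a polylogarithmic burn-in, the bounds agree up to universal constants in the error and the sample size. They need only second moments of the noise, do not involve the dimension or the operator heterogeneity, and extend to Markovian sampling. We also remove the heterogeneity factor from the variance term in the main theorem of Labbi et al., for their own algorithm.

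## 1 Introduction

Many recursive estimators solve a linear system whose coefficients are seen only through noisy samples. Least-mean-squares and temporal difference (TD) learning are standard examples (Robbins & Monro, 1951; Bhandari et al., 2018). With noise level $\sigma^2$ and contraction constant $a$, one agent holding $T$ samples reaches a mean squared error of order
$$v_T=\frac{\sigma^2}{a^2T}.$$

When $N$ agents share a target, federated methods reduce this error by a factor $N$ (Khodadadian et al., 2022; Mangold et al., 2024). When every agent has its own target, pooling also creates bias, and the possible gain is less clear.

Labbi et al. (2026) address this problem with PF-LSA, which mixes each local update with the average update. Their main theorem yields a linear speedup if both the operators and the solutions are close. For operator heterogeneity $\zeta\ge a/2$, it yields in general the rate $(\zeta/a)^2v_T$, up to logarithms, which can be much worse than learning alone. It gives no speedup for two large groups of identical agents, or for identical agents joined by one distant outlier.

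We ask for the best speedup that each configuration of solutions allows. Our contributions are the following.

- We sharpen the main theorem of Labbi et al. under their assumptions. The factor $1+\zeta^2/a^2$ disappears from the variance term (Theorem 4.1). We also show that no tuning lets PF-LSA exploit groups (Proposition 4.2).
- We define a *collaboration profile* $\Psi$ and prove that a new algorithm, CP-LSA, has error at most $6\Psi(C_0v_T)$ on every instance, with $C_0$ universal (Theorem 4.4).
- We prove a lower bound of order $\Psi(v_T)$ for each configuration separately (Theorem 4.5). One algorithm is therefore optimal for all configurations at once (Corollary 4.6).
- We extend both bounds to Markovian noise, a setting that Labbi et al. leave open, and apply the upper bound to TD learning.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the main results, Section 5 treats TD learning, and Section 6 discusses limitations. The longer proofs are in the appendices.

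## 2 Related Work

**Federated LSA and reinforcement learning.** Khodadadian et al. (2022) and Mangold et al. (2024) prove linear speedups for a shared solution. The closest work to ours is Labbi et al. (2026), whose model we adopt. Other personalized methods use structure that this model lacks. Zhang & Azizan (2025) obtain the rate $T^{-1}\max\{N^{-1},\delta\}$, for a heterogeneity score $\delta$, using shared features and density ratios between agents. Wang et al. (2026) assume a shared linear representation.

**Personalized and clustered learning.** Minimax rates are known for several classes of configurations. Chen et al. (2021) treat solutions near one centre, and Even et al. (2022) treat known similarities. Duan & Wang (2023) adapt to centres, clusters and outliers up to logarithmic factors. Tian et al. (2026) obtain nearly optimal rates under adversarial contamination, with sub-Gaussian gradients.

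Armacki et al. (2022) cluster local estimates and average them in one round, for separated clusters. Blanchard et al. (2024) select neighbours on one part of the sample and average on another, and prove optimality as the effective dimension grows. We borrow the one-round design and the sample splitting from these two papers. The grouping rule and its configuration-wise optimality are, to our knowledge, new.

**Compound decisions.** Competing with an oracle that knows the parameters up to relabelling is a classical goal (Robbins, 1951; Greenshtein & Ritov, 2009). For Gaussian or approximately Gaussian observations, empirical Bayes methods achieve sharp leading constants with an additive regret (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020; Chen et al., 2026). That regret involves logarithms of $N$, the spread of the parameters and, in the multivariate case, the dimension. We give up sharp constants, but have no such remainder and allow unknown noise laws with two moments.

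## 3 Background on Personalized Federated LSA

Agent $c\in[N]$ seeks the solution $\theta_c^\star\in\mathbb R^d$ of $\bar A_c\theta=\bar b_c$. It observes $(A_c(Z_c^t),b_c(Z_c^t))$ for $t=1,\dots,T$. Write $\varepsilon_c(z)=A_c(z)\theta_c^\star-b_c(z)$. The first two assumptions are those of Labbi et al.

**A1.** There are $a,\eta_\infty>0$ with $a\eta_\infty\le1/2$ such that, for all $c$, all $u\in\mathbb R^d$ and all $0<\eta<\eta_\infty$,
$$\mathbb E_{Z\sim\pi_c}\|(I-\eta A_c(Z))u\|^2\le(1-\eta a)^2\|u\|^2.$$

**A2.** The variables $Z_c^t\sim\pi_c$ are independent over $c$ and $t$. Under $\pi_c$, the means of $A_c$ and $b_c$ are $\bar A_c$ and $\bar b_c$, and $\mathbb E\|\varepsilon_c\|^2<\infty$. The norms $\|A_c(z)\|$ and $\|A_c(z)-\bar A_c\|$ are bounded by some $C_A<\infty$.

Our algorithm is tuned with $a$, $\eta_\infty$ and two further bounds.

**A3.** Numbers $\sigma,R>0$ are known such that $\mathbb E\|\varepsilon_c\|^2\le\sigma^2$ and $\|\theta_c^\star\|\le R$ for all $c$.

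We measure the error by $\mathrm{MSE}=N^{-1}\sum_c\mathbb E\|\hat\theta_c-\theta_c^\star\|^2$, and $\lesssim$ hides only universal constants. With $\bar A$ and $\bar\theta^\star$ denoting averages over agents, set
$$\bar\sigma^2=\frac1N\sum_c\mathbb E\|\varepsilon_c\|^2,\qquad \zeta=\max_c\|\bar A_c-\bar A\|,\qquad \Delta_\star=\frac1N\sum_c\|\theta_c^\star-\bar\theta^\star\|^2 .$$

**The collaboration profile.** Let $x=(x_1,\dots,x_N)$ be points of $\mathbb R^d$, and let $r_{ij}=\|x_i-x_j\|$. The *scatter* of a partition $\mathcal P$ of $[N]$ is
$$S_x(\mathcal P)=\sum_{B\in\mathcal P}\sum_{c\in B}\|x_c-\bar x_B\|^2,$$
where $\bar x_B$ is the mean over $B$. For $v>0$, define
$$F_x(v)=\min_{\mathcal P}\big\{v|\mathcal P|+S_x(\mathcal P)\big\},$$
$$J_x(v)=\min\Big\{\sum_c\rho_c\ :\ \rho\in[0,\infty)^N,\ \ \rho_j+\rho_i\,e^{r_{ij}^2/v}\ge r_{ij}^2\ \text{ for all }i,j\Big\},\tag{1}$$
$$\Psi_x(v)=\frac{F_x(v)+J_x(v)}{N}.$$

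The term $F_x(v)$ is the total error of averaging unbiased estimates of variance $v$ over the best partition. It is the DP-means objective of Kulis & Jordan (2012).

The term $J_x(v)$ is the price of not knowing which agent sits where. Its constraints are modelled on the constrained risk inequality of Brown & Low (1996): a very small risk $\rho_i$ at $x_i$ forces a large risk $\rho_j$ at a point $x_j$ that can be confused with it.

Both terms are needed. For $N$ very distant points, $F_x(v)=Nv$ and $J_x(v)$ is negligible. For two equal groups at distance $\sqrt v$, we have $F_x(v)\le2v$, while pairing the groups in (1) gives $J_x(v)\ge Nv/(1+e)$.

## 4 The CP-LSA Algorithm

In CP-LSA (Coherent Pooling LSA), each agent computes two independent estimates of its solution. The server forms groups using the first and averages the second within groups. The parameters are
$$\kappa=\frac{2}{a\eta_\infty},\qquad L=\log\Big(e+\frac{4N^2R^2}{v_T}\Big),\qquad s=576\sqrt{v_T},\qquad n=\Big\lfloor\frac{T}{4M}\Big\rfloor,$$
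where $M$ is the power of two in $[L,2L)$.

Given points $Y_1,\dots,Y_N$, call a nonempty set $B\subseteq[N]$ **coherent** if some $c\in B$, called its hub, satisfies
$$\frac1{|B|}\sum_{j\in B}\exp\Big(\frac{\|Y_j-Y_c\|^2}{64s^2}\Big)\le2.\tag{2}$$
A coherent set may contain a few distant points, in roughly the proportions that noise would produce. A fixed distance threshold would have to cover the largest of $N$ errors, and so would introduce a factor $\log N$.

> **Algorithm 1: CP-LSA**
>
> *Each agent $c$:*
> 1. Perform $2M$ runs of LSA on disjoint samples. Each run starts at $0$ and makes $2n$ updates $\theta\leftarrow\theta-\eta_t(A_c(Z)\theta-b_c(Z))$, with $\eta_t=1/\big(a(\kappa+(t-n)_+)\big)$.
> 2. For each level $k\in\{1,2,4,\dots,M\}$, split the first $M$ outputs into $k$ equal batches and average each batch. Let $m_k$ be the batch mean that needs the smallest radius to cover more than half of the $k$ batch means.
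> 3. Set $Y_c=m_k$ for the smallest level $k$ such that $\|m_k-m_\ell\|\le192\sqrt{\ell v_T}$ at all levels $\ell\ge k$.
> 4. Let $U_c$ be the average of the last $M$ outputs. Send $(Y_c,U_c)$ to the server.
>
> *The server:*
>
> 5. Repeatedly remove a largest coherent subset of the remaining agents, until none remain.
> 6. For each removed set $B$, send its members the projection of $\bar U_B=|B|^{-1}\sum_{j\in B}U_j$ onto $\{\|\theta\|\le R\}$.

Ties are broken by a fixed rule. Singletons are coherent, so step 5 produces a partition. For a given hub, a largest coherent set consists of its nearest remaining neighbours. The server therefore needs $O(N^2d+N^3)$ operations.

The local steps use known devices. The step sizes follow Stich (2019). Step 2 is the median of Nemirovski & Yudin (1983), in the form used by Hsu & Sabato (2016). Step 3 is Lepski's rule; Devroye et al. (2016) combine confidence levels in a similar way.

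### 4.1 What Uniform Mixing Can and Cannot Achieve

Let $g_c^t=A_c(Z_c^{t+1})\theta_c^t-b_c(Z_c^{t+1})$. From a deterministic initialization, PF-LSA iterates
$$\theta_c^{t+1}=\theta_c^t-\eta\beta g_c^t-\frac{\eta(1-\beta)}N\sum_jg_j^t .$$
Write $e_c^t=\theta_c^t-\theta_c^\star$, let $\bar e^t$ be the average of these errors, and set $D^t=N^{-1}\sum_c\|e_c^t-\bar e^t\|^2$. Theorem 4.4 of Labbi et al. states that
$$\mathrm{MSE}\lesssim(1-\eta a)^t\|\bar e^0\|^2+\Big(1+\frac{\zeta^2}{a^2}\Big)\Big[\Big(1-\frac{\eta\beta a}2\Big)^t\big(D^0+\beta\lambda\|\bar e^0\|^2\big)+\frac\eta a\Big(\beta+\frac1N\Big)\bar\sigma^2\Big].\tag{3}$$
It holds under A1 and A2 when $\eta<\min\{\eta_\infty,a/(16C_A^2)\}$, and $\beta,\lambda\in(0,1]$ satisfy $(1-\lambda)\zeta\le a\sqrt\lambda/2$ and $6\eta C_A^2\max\{\beta,\lambda\}\le a\lambda$.

**Theorem 4.1 (Variance of PF-LSA).** *Assume A1 and A2, and let $0<\eta<\eta_\infty$ and $0<\beta\le1$. After $t$ steps, PF-LSA satisfies*
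$$\mathrm{MSE}\le2\mathcal T_t+\frac{2\eta}{a}\Big(\beta+\frac1N\Big)\bar\sigma^2,\qquad\text{where}\quad \mathcal T_t\le(1-\eta\beta a)^t\Big(\|\bar e^0\|^2+\frac{D^0}\beta\Big).$$
*Whenever (3) applies, $\mathcal T_t$ also obeys the bound (3) with $\bar\sigma=0$.*

Take $\beta=1/N$ and a small target error $\epsilon$. The high-heterogeneity sample complexity then improves from $\widetilde O(\zeta^2\bar\sigma^2/(a^4\epsilon))$ to $\widetilde O(\bar\sigma^2/(a^2\epsilon))$. The next obstruction comes from the algorithm itself.

**Proposition 4.2.** *Let $N\ge2$, and suppose that $A_c\equiv aI$ and $\mathbb E\|\varepsilon_c\|^2=\sigma^2$ for all $c$. For any $\eta$, any $\beta$ and any common initialization, $T$ steps of PF-LSA give $\mathrm{MSE}\ge\frac13\min\{\Delta_\star,v_T\}$.*

*Proof.* Put $h=\eta\beta a$ and $d_c^t=e_c^t-\bar e^t$. Then $d_c^{t}=(1-h)d_c^{t-1}-\frac ha(\varepsilon_c^{t}-\bar\varepsilon^{t})$, where $\varepsilon_c^t=\varepsilon_c(Z_c^t)$ and $\bar\varepsilon^t$ is its average over agents. Let $w_t=h(1-h)^{T-t}$ and $w=\sum_{t=1}^Tw_t=1-(1-h)^T$. Since $D^0=\Delta_\star$, independence and Cauchy–Schwarz give
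$$\mathbb ED^T=(1-w)^2\Delta_\star+\Big(1-\frac1N\Big)\frac{\sigma^2}{a^2}\sum_tw_t^2\ge(1-w)^2\Delta_\star+\frac{w^2v_T}2 .$$
Finally, $\mathrm{MSE}\ge\mathbb ED^T$ and $(1-w)^2+w^2/2\ge1/3$. ∎

### 4.2 Non-Asymptotic Convergence Rates

**The greedy partition.** The key step controls both the scatter and the number of groups. It assumes no cluster structure. Let $P_x(v)$ be the largest number of points $x_c$ whose pairwise distances all exceed $\sqrt v$.

**Proposition 4.3.** *Let $s>0$ and $Y_c=x_c+\xi_c$, where the $\xi_c$ are independent and $\mathbb Ee^{\|\xi_c\|^2/s^2}\le2$. Put $v=1024s^2$. The partition $\mathcal P$ built in step 5 satisfies*
$$\mathbb E\,S_x(\mathcal P)\le5J_x(v),\qquad v\,\mathbb E|\mathcal P|\le4vP_x(v)+8232\,J_x(v).$$

**Upper bound.** Combining this proposition with the analysis of the local runs gives our main theorem.

**Theorem 4.4 (Bound for every configuration).** *Assume A1–A3 and $T\ge8\kappa L^2$. With $C_0=18432^2$, CP-LSA satisfies*
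$$\frac1N\sum_{c=1}^N\mathbb E\|\hat\theta_c-\theta_c^\star\|^2\le6\,\Psi_{\theta^\star}\Big(\frac{C_0\sigma^2}{a^2T}\Big).$$

Neither the bound nor the burn-in involves $\zeta$, $C_A$ or $d$.

**Lower bound.** Say that $y$ *has the shape of* $x$ if, after relabelling $y$,
$$\tfrac12\|x_i-x_j\|\le\|y_i-y_j\|\le2\|x_i-x_j\|\qquad\text{for all }i,j.$$
Fix $a,\eta_\infty,\sigma,R$. Let $\mathcal C(x)$ be the set of instances that satisfy A1–A3 and whose solutions have the shape of $x$. Define
$$\mathcal R_T(x)=\inf_{\hat\theta}\ \sup_{\mathcal C(x)}\ \mathrm{MSE}.$$
The infimum runs over all estimators based on the $NT$ samples. They may depend on $x$, and their communication and computation are unrestricted.

**Theorem 4.5 (Lower bound for every configuration).** *If $\max_c\|x_c\|\le R/2$ and $v_T\le R^2$, then $\mathcal R_T(x)\ge2^{-18}\,\Psi_x(v_T)$.*

**Corollary 4.6 (Instance optimality).** *Under the conditions of Theorem 4.5, run CP-LSA with $4C_0T$ samples per agent, and assume that this horizon meets the burn-in of Theorem 4.4. On every instance in $\mathcal C(x)$,*
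$$\mathrm{MSE}\le24\,\Psi_x(v_T)\lesssim\mathcal R_T(x).$$

*Proof.* Combine Theorem 4.4, Lemma E.1(ii) and Theorem 4.5. ∎

Thus knowing the shape of the heterogeneity is worth only constant factors. We now make the rate explicit in two regimes. Both corollaries follow from Theorem 4.4 and Lemma E.1.

**Low-heterogeneity regime.**

**Corollary 4.7.** *Under the assumptions of Theorem 4.4,*
$$\mathrm{MSE}\lesssim \frac{v_T}N+\min\{\Delta_\star,v_T\}.$$
*In particular, if $\Delta_\star\le\epsilon/36$, error $\epsilon$ is reached once $T\ge\max\{12C_0\sigma^2/(a^2N\epsilon),\,8\kappa L^2\}$.*

The linear speedup needs only close solutions. The corresponding result of Labbi et al. also needs $\zeta<a/2$, and needs $\zeta^2\|\bar e^0\|^2/(a^2N)$ to be essentially of order $\epsilon$.

**High-heterogeneity regime.** Choose any centres $\mu_1,\dots,\mu_K$ at mutual distance at least $\Lambda$, with $\Lambda=\infty$ if $K=1$. Choose any set $O$ of $\alpha N$ outliers, and put $\Delta=N^{-1}\sum_{c\notin O}\min_k\|\theta_c^\star-\mu_k\|^2$.

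**Corollary 4.8.** *Under the assumptions of Theorem 4.4, for every such choice,*
$$\mathrm{MSE}\lesssim\min\Big\{v_T,\ \ \Delta+v_T\Big(\frac KN+\alpha\log\frac e\alpha+e^{-\Lambda^2/(5C_0v_T)}\Big)\Big\}.$$

This bound can be compared with three earlier results.

- For two fixed groups and large $T$, the error is $O(v_T/N)$. On the instances of Proposition 4.2, every tuning of PF-LSA is worse by a factor of order $N$.
- For $K$ exact clusters of any sizes, the oracle rate $Kv_T/N$ holds once $\Lambda^2\ge5C_0v_T\log(N/K)$. Armacki et al. (2022) cover general strongly convex losses, but their sample requirement grows polynomially with the largest cluster size and with the imbalance.
- For scalar Gaussian means within $\delta$ of one centre, apart from the outliers, Duan & Wang (2023) bound the averaged loss, with high probability, by a quantity of order $\frac1{NT}+\min\{\delta^2,\frac{\log N}T\}+\frac{\alpha\log N}T$. They ask whether the logarithm is a price of adaptation. For the expected averaged loss, we obtain $\frac1{NT}+\min\{\delta^2,\frac1T\}+\frac{\alpha\log(e/\alpha)}T$.

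## 5 Application to Personalized Federated TD Learning

**Markovian sampling.** TD learning usually follows a trajectory. We therefore replace independence over time in A2 by the following condition. All moment conditions still refer to $\pi_c$.

**A4.** The sequences $(Z_c^t)_t$ are independent Markov chains with arbitrary initial laws. Their kernels $\mathsf Q_c$ have invariant laws $\pi_c$, and $\sup_z\|\mathsf Q_c^k(z,\cdot)-\pi_c\|_{\rm TV}\le4^{-\lfloor k/\tau\rfloor}$ for all $k$ and a known integer $\tau\ge1$.

Let $q=\tau\lceil L+\log T\rceil$. Each agent cuts its trajectory into segments of length $q$, discards the odd segments, and averages $(A_c,b_c)$ over each even segment. We run CP-LSA on these $\lfloor T/(2q)\rfloor$ observations, with $8\tau\sigma^2/q$ in place of $\sigma^2$.

**Theorem 5.1.** *In this setting, if $T\ge32q\kappa L^2$, then*
$$\mathrm{MSE}\le7\,\Psi_{\theta^\star}(32C_0\tau v_T).$$
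*Conversely, suppose that $T\ge\tau$, $\tau v_T\le R^2$ and $\max_c\|x_c\|\le R/2$. The minimax error over Markovian LSA instances whose solutions have the shape of $x$ is at least $2^{-18}\Psi_x(\tau v_T/3)$.*

**TD learning.** Agent $c$ evaluates its own policy in its own environment, with discount $\gamma$, rewards in $[0,1]$ and features satisfying $\|\varphi\|\le1$. A transition from $\mathsf s$ to $\mathsf s'$ with reward $\mathsf r$ gives
$$A_c=\varphi(\mathsf s)\big(\varphi(\mathsf s)-\gamma\varphi(\mathsf s')\big)^\top,\qquad b_c=\mathsf r\,\varphi(\mathsf s).$$
Suppose that $\mathbb E[\varphi\varphi^\top]\succeq\nu I$ under each agent's stationary law, with $\nu>0$. Then A1 holds with $a=(1-\gamma)\nu/2$ and $\eta_\infty=(1-\gamma)/4$ (Mangold et al., 2024; Labbi et al., 2026, Claim 5.1). If $\|\theta_c^\star\|\le R$, we may take $\sigma=2R+1$. Substituting these values in Theorem 5.1 gives the following.

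**Corollary 5.2.** *Suppose in addition that the chains of transitions satisfy A4, and that $T\ge512qL^2/((1-\gamma)^2\nu)$. Then*
$$\mathrm{MSE}\le7\,\Psi_{\theta^\star}(C_0w_T),\qquad w_T=\frac{128\,\tau(2R+1)^2}{(1-\gamma)^2\nu^2T}.$$
*The error bounds of Corollaries 4.7 and 4.8 hold with $w_T$ in place of $v_T$.*

For a given noise level, the leading term in the sample complexity scales as $(1-\gamma)^{-2}\nu^{-2}$ at every level of heterogeneity. The high-heterogeneity bound of Labbi et al. scales as $\zeta^2(1-\gamma)^{-4}\nu^{-4}$ and requires independent samples.

## 6 Conclusion and Perspectives

The benefit of collaboration in personalized LSA is governed by the distances between the solutions, through the profile $\Psi$. One round of communication attains it, and differences between the operators cost nothing in order.

The result has several limitations. The constants are very large, and we make no empirical claim. CP-LSA needs the horizon and a bound on the largest noise variance, whereas (3) and Theorem 4.1 use the average variance. For nearly identical agents, its burn-in has one more logarithm than that of PF-LSA.

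Optimality holds for each configuration, in the worst case over the noise laws allowed by A1–A3. A narrower model, such as isotropic Gaussian noise in high dimension, can permit better rates. Finding the profile for unequal, unknown noise levels is a natural next problem.

## A A Sharper Analysis of PF-LSA

*Proof of Theorem 4.1.* Stack the agents' vectors in $\mathbb R^{Nd}$. Let $\Pi$ be the orthogonal projector that averages over agents. Put $W=\beta I+(1-\beta)\Pi$ and $\mathbf A_t=\operatorname{diag}(A_c(Z_c^t))_c$. Then
$$e^t=(I-\eta W\mathbf A_t)e^{t-1}-\eta W\varepsilon^t.$$
Let $\Gamma_{k:t}=(I-\eta W\mathbf A_t)\cdots(I-\eta W\mathbf A_k)$, with empty products equal to $I$. The standard split into transient and fluctuation terms reads
$$e^t=\Gamma_{1:t}e^0-\eta\sum_{k=1}^t\Gamma_{k+1:t}W\varepsilon^k.\tag{4}$$
Define $\mathcal T_t=N^{-1}\mathbb E\|\Gamma_{1:t}e^0\|^2$. This is the error of PF-LSA on the instance with $b_c(z)=A_c(z)\theta_c^\star$, for which $\bar\sigma=0$. The last claim of the theorem follows.

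**Bounding the transient.** Let $V(u)=\langle u,W^{-1}u\rangle=\|\Pi u\|^2+\|u-\Pi u\|^2/\beta$. Up to scaling, this is the energy in Appendix A of Labbi et al. with $\lambda=1$. Since $W\preceq I$, A1 gives, for fixed $u$,
$$\begin{aligned}\mathbb EV\big((I-\eta W\mathbf A_1)u\big)&=V(u)-2\eta\,\mathbb E\langle u,\mathbf A_1u\rangle+\eta^2\,\mathbb E\langle\mathbf A_1u,W\mathbf A_1u\rangle\\&\le V(u)-\|u\|^2+\mathbb E\|(I-\eta\mathbf A_1)u\|^2\\&\le V(u)-\eta a\|u\|^2.\end{aligned}\tag{5}$$
Because $\beta V(u)\le\|u\|^2\le V(u)$, iterating (5) proves the stated bound on $\mathcal T_t$.

**Bounding the fluctuation.** Telescoping (5) gives
$$\sum_{k\ge0}\mathbb E\|\Gamma_{1:k}u\|^2\le \frac{V(u)}{\eta a}.$$
The summands in (4) are orthogonal in $L^2$, since $\varepsilon^k$ is centred and independent of all later samples. Let $\varepsilon^0$ be an independent copy of $\varepsilon^1$. The second moment of the fluctuation equals
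$$\eta^2\sum_{k=0}^{t-1}\mathbb E\|\Gamma_{1:k}W\varepsilon^0\|^2\le\frac\eta a\,\mathbb E\langle\varepsilon^0,W\varepsilon^0\rangle=\frac\eta a\Big(\beta+\frac{1-\beta}N\Big)N\bar\sigma^2 .$$
The inequality $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ completes the proof. ∎

## B Analysis of CP-LSA

### B.1 The greedy partition

*Proof of Proposition 4.3.* Let $\rho$ attain $J=J_x(v)$, and write $S=S_x(\mathcal P)$. Note that $\rho$ is deterministic.

**Bounding the scatter.** Apply the constraint in (1) with the smaller of $\rho_i,\rho_j$ in front of the exponential:
$$r_{ij}^2\le\rho_i+\rho_j+\min\{\rho_i,\rho_j\}\,e^{r_{ij}^2/v}.$$
Fix a block $B$ with hub $c$. For $i\in B$, set
$$f_i=e^{\|Y_i-Y_c\|^2/(64s^2)},\qquad g_i=e^{\|\xi_i\|^2/(64s^2)}.$$
For $i,j\in B$, the distance $r_{ij}$ is at most four times the largest of $\|\xi_i\|$, $\|Y_i-Y_c\|$, $\|Y_j-Y_c\|$ and $\|\xi_j\|$. Since $v=16\cdot64s^2$, we get $e^{r_{ij}^2/v}\le g_i+g_j+f_i+f_j$. Therefore
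$$r_{ij}^2\le\rho_i(1+g_i+f_j)+\rho_j(1+g_j+f_i).$$
Summing over pairs and using (2),
$$\sum_{i\in B}\|x_i-\bar x_B\|^2=\frac1{2|B|}\sum_{i,j\in B}r_{ij}^2\le\sum_{i\in B}\rho_i(3+g_i).$$
Hence $S\le\sum_{i=1}^N\rho_i(3+g_i)$, a bound that no longer involves the partition. As $\mathbb Eg_i\le2$, we obtain $\mathbb ES\le5J$.

**Classes of clean agents.** Call $c$ *clean* if $\rho_c\le s^2/4$. If $i$ and $j$ are clean and $r_{ij}^2\le v$, then (1) gives $r_{ij}^2\le(1+e)s^2/4\le s^2$. Since $2s\le\sqrt v$, the relation $r_{ij}^2\le v$ is an equivalence relation on clean agents.

Its *classes* are deterministic and have diameter at most $s$. Points in different classes are more than $\sqrt v$ apart, so there are at most $P_x(v)$ classes.

Let $G_j=e^{\|\xi_j\|^2/(2s^2)}$. Then $1\le\mathbb EG_j\le\sqrt2$ and $\operatorname{Var}G_j\le1$. Call a class $H$ *regular* if $\sum_{j\in H}G_j\le2|H|$. By Chebyshev's inequality,
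$$\mathbb P(H\text{ is irregular})\le\frac1{(2-\sqrt2)^2|H|}\le\frac3{|H|}.\tag{6}$$

We claim that if $H$ is regular, then every $Q\subseteq H$ with $|Q|\ge|H|/2$ is coherent. Choose as hub the $c\in Q$ that minimizes $\|\xi_c\|$. For $j\in Q$,
$$\|Y_j-Y_c\|^2\le(s+2\|\xi_j\|)^2\le2s^2+8\|\xi_j\|^2.$$
The average of $G_j$ over $Q$ is at most $4$. By Jensen's inequality, the left side of (2) is at most
$$\frac{e^{1/32}}{|Q|}\sum_{j\in Q}G_j^{1/4}\le e^{1/32}\,4^{1/4}<2.$$

**Strays and owners.** Call an agent $c$ in block $B$ *settled* if it is clean and $\|x_c-\bar x_B\|^2\le v/4$. Call every other agent a *stray*. The number $m$ of strays satisfies $m\le4J/s^2+4S/v$, so
$$\mathbb Em\le4116\,J/v.\tag{7}$$
Two settled agents in one block are within $\sqrt v$ of each other, so they belong to the same class. We say that this class *owns* the block. A block without an owner consists of strays.

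**Counting the blocks.** An irregular class $H$ owns at most $|H|$ blocks.

Now let $H$ be a regular class that owns a block. Let $B$ be the first such block removed, and let $Q$ be the set of members of $H$ remaining just before its removal. All agents in $H\setminus Q$ are strays, since they lie in blocks not owned by $H$. All agents in $B\setminus Q=B\setminus H$ are strays as well. Each block owned by $H$ contains a member of $Q$. There are two cases.

- If $|Q|<|H|/2$, then $H$ owns at most $|Q|\le|H\setminus Q|$ blocks. This is at most the number of strays in $H$.
- If $|Q|\ge|H|/2$, then $Q$ is coherent, and the greedy choice gives $|B|\ge|Q|$. So $H$ owns at most $1+|Q\setminus B|\le1+|B\setminus Q|$ blocks. This is at most one plus the number of strays in $B$.

Charge each block without an owner to one of its members. In total, each stray is charged at most once through its class and at most once through its block. Thus
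$$|\mathcal P|\le P_x(v)+2m+\sum_{H\text{ irregular}}|H|.$$
Taking expectations and using (6) and (7) gives $\mathbb E|\mathcal P|\le4P_x(v)+8232J/v$. ∎

**Corollary B.1.** *For all $x$ and $v>0$,*
$$\tfrac14vP_x(v)\le F_x(v)\le4vP_x(v)+8237J_x(v).$$

*Proof.* The upper bound is Proposition 4.3 with $\xi=0$. For the lower bound, take any partition $\mathcal P$ and any set of points with pairwise distances above $\sqrt v$. Each block contains at most one of these points within $\sqrt v/2$ of its mean. Each remaining point contributes at least $v/4$ to the scatter. Hence $P_x(v)\le|\mathcal P|+4S_x(\mathcal P)/v$. ∎

### B.2 The local estimates

Both lemmas are stated under the assumptions of Theorem 4.4.

**Lemma B.2.** *The output $X$ of one run of agent $c$ satisfies*
$$\|\mathbb EX-\theta_c^\star\|^2\le\frac{v_T}{4N^2},\qquad\mathbb E\|X-\theta_c^\star\|^2\le12Mv_T.$$

*Proof.* We have $T/(4M)\ge\kappa L\ge1$, so $n\ge T/(8M)$ and $2n\ge\kappa L$. All step sizes are at most $\eta_\infty/2$.

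Write $X-\theta_c^\star=h_{2n}+f_{2n}$, where $h_0=-\theta_c^\star$, $f_0=0$ and
$$h_t=(I-\eta_tA_t)h_{t-1},\qquad f_t=(I-\eta_tA_t)f_{t-1}-\eta_t\varepsilon_t.$$
Here $A_t$ and $\varepsilon_t$ are evaluated at the run's $t$-th sample. By A1,
$$\mathbb E\|h_{2n}\|^2\le(1-1/\kappa)^{2n}R^2\le e^{-L}R^2\le\frac{v_T}{4N^2}.$$
By induction $\mathbb Ef_t=0$, which proves the bias bound.

Since $f_{t-1}$ is centred and independent of $(A_t,\varepsilon_t)$, the cross term in $\mathbb E\|f_t\|^2$ vanishes. With $k_t=\kappa+(t-n)_+$,
$$\mathbb E\|f_t\|^2\le\Big(1-\frac1{k_t}\Big)^2\mathbb E\|f_{t-1}\|^2+\frac{\sigma^2}{a^2k_t^2}.$$
As $k_{t-1}\ge k_t-1$, induction gives $\mathbb E\|f_t\|^2\le\sigma^2/(a^2k_t)$. Hence $\mathbb E\|f_{2n}\|^2\le8Mv_T$. Minkowski's inequality and $(\sqrt{8M}+1/2)^2\le12M$ finish the proof. ∎

**Lemma B.3.** *There is an event $\mathcal E_c$, determined by the first $M$ runs of agent $c$, with $\mathbb P(\mathcal E_c)\ge1-4^{-M}$, such that $\xi_c=(Y_c-\theta_c^\star)\mathbf 1_{\mathcal E_c}$ satisfies $\mathbb Ee^{\|\xi_c\|^2/s^2}\le2$.*

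*Proof.* By Lemma B.2, a batch mean at level $k$ has mean squared error at most $12kv_T+v_T/4\le16kv_T$. It therefore lies farther than $u_k=32\sqrt{kv_T}$ from $\theta_c^\star$ with probability at most $1/64$.

Call level $k$ *good* if more than half of its batch means lie within $u_k$ of $\theta_c^\star$. The batches at one level are independent, so level $k$ is bad with probability at most $2^k64^{-k/2}=4^{-k}$.

At a good level, any accurate batch mean covers a majority within radius $2u_k$. Hence so does $m_k$. Two majorities intersect, which gives $\|m_k-\theta_c^\star\|\le3u_k$.

Let $\mathcal E_c$ be the event that level $M$ is good. On this event, let $k^*$ be the smallest level from which all levels are good. The threshold in step 3 is $6u_\ell$, so $k^*$ passes the test and the selected level is at most $k^*$. It follows that
$$\|Y_c-\theta_c^\star\|\le6u_{k^*}+3u_{k^*}=\frac{s\sqrt{k^*}}2.$$
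For $k\ge2$, the event $\{k^*=k\}$ forces level $k/2$ to be bad, so it has probability at most $2^{-k}$. All such levels $k$ are even, and therefore
$$\mathbb Ee^{\|\xi_c\|^2/s^2}\le e^{1/4}+\sum_{j\ge1}\big(e^{1/4}/2\big)^{2j}<2.\qquad∎$$

### B.3 Proof of Theorem 4.4

Put $x=\theta^\star$ and $v=1024s^2=C_0v_T$, and abbreviate $F=F_x(v)$ and $J=J_x(v)$. Let $\widetilde{\mathcal P}$ be the greedy partition of the points $x_c+\xi_c$, with $\xi_c$ from Lemma B.3.

This partition is independent of $(U_c)_c$. It equals the algorithm's partition outside an event of probability at most $N4^{-M}$. On that event the total loss is at most $4NR^2$, so its contribution to the expected total loss is at most $4N^2R^2e^{-L}\le v_T$.

For a fixed set $B$, Lemma B.2 and independence give
$$\mathbb E\sum_{c\in B}\|\bar U_B-x_c\|^2\le\sum_{c\in B}\|x_c-\bar x_B\|^2+12v_T+\frac{|B|v_T}{4N^2}.$$
The projection in step 6 can only reduce the loss. Conditioning on $\widetilde{\mathcal P}$, and then applying Proposition 4.3 and Corollary B.1, we obtain
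$$\begin{aligned}N\cdot\mathrm{MSE}&\le\mathbb ES_x(\widetilde{\mathcal P})+12v_T\,\mathbb E|\widetilde{\mathcal P}|+2v_T\\&\le5J+\frac{12}{C_0}(16F+8232J)+2v_T.\end{aligned}$$
Since $F\ge C_0v_T$, the right side is at most $6(F+J)$. ∎

## C The Lower Bound

*Proof of Theorem 4.5.* Write $v=v_T$. We use instances with $Z_c^t\in\mathbb R^d$, $A_c(z)=aI$ and $b_c(z)=az$, so that $\theta_c^\star=\mathbb EZ_c^t$. They satisfy A1–A3 whenever $\|\theta_c^\star\|\le R$ and $\mathbb E\|Z_c^t-\theta_c^\star\|^2\le\sigma^2/a^2$. We bound the Bayes risk under two priors on $\mathcal C(x)$.

**The cost of identification.** By linear programming duality applied to (1), there are numbers $y_{ij}\ge0$, indexed by the ordered pairs with $r_{ij}>0$, such that
$$\sum_{i,j}y_{ij}r_{ij}^2=J_x(v),\qquad\sum_iy_{ic}+\sum_jy_{cj}e^{r_{cj}^2/v}\le1\quad\text{for all }c.\tag{8}$$

We use two-point laws of the kind found in Devroye et al. (2016). Put $p_{ij}=r_{ij}^2/(r_{ij}^2+\sigma^2/a^2)$ and
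$$\pi_{ij}=(1-p_{ij})\,\delta_{x_j}+p_{ij}\,\delta_{x_j+(x_i-x_j)/p_{ij}}.$$
This law has mean $x_i$ and variance $\sigma^2/a^2$. All $T$ samples drawn from it equal $x_j$ with probability
$$q_{ij}=\big(1+a^2r_{ij}^2/\sigma^2\big)^{-T}\ge e^{-r_{ij}^2/v}.\tag{9}$$

Independently for each index $i$, choose the law $\pi_{ij}$ with probability $y_{ij}/(2q_{ij})$. By (8) and (9), these probabilities sum over $j$ to at most $1/2$. With the remaining probability, choose $\delta_{x_i}$.

Draw $T$ samples from each chosen law. Then assign the indices, with their laws and samples, to the agents by an independent uniform permutation. Every resulting instance has a permutation of $x$ as its solutions.

Say that $i$ *imitates* $j$ if $i$ chose $\pi_{ij}$ and all its samples equal $x_j$. This has probability $y_{ij}/2$. Let $E_{ij}$ be the event that $i$ imitates $j$, that $j$ chose $\delta_{x_j}$, and that no third index imitates $j$. These three conditions concern disjoint sets of indices, so they are independent. By (8) and a union bound,
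$$\mathbb P(E_{ij})\ge\frac{y_{ij}}2\cdot\frac12\cdot\frac12=\frac{y_{ij}}8.$$
The pairs for which $E_{ij}$ occurs are disjoint. Indeed, an index imitates at most one other, an index with a Dirac law imitates none, and on $E_{ij}$ the index $j$ has exactly one imitator.

Condition on the laws and samples of all indices, and suppose that $E_{ij}$ occurs. Exchanging $i$ and $j$ in the permutation preserves its law and leaves the observed data unchanged, but swaps the targets of two agents. For every $u$,
$$\tfrac12\big(\|u-x_i\|^2+\|u-x_j\|^2\big)\ge r_{ij}^2/4.$$
So the conditional expected loss of these two agents is at least $r_{ij}^2/2$. Summing over the disjoint pairs,
$$N\mathcal R_T(x)\ge\sum_{i,j}\frac{y_{ij}}8\cdot\frac{r_{ij}^2}2=\frac{J_x(v)}{16}.\tag{10}$$

**The cost of location.** This part is Assouad's method. Choose $P=P_x(v)$ points $z_1,\dots,z_P$ among the $x_c$, with pairwise distances above $\sqrt v$. Let
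$$\psi_k(u)=\big(\sqrt v/2-\|u-z_k\|\big)_+.$$
These functions have disjoint supports, and $\sum_c\psi_k(x_c)^2\ge v/4$. We can thus choose $t_k\in(0,1/2]$ with $t_k^2\sum_c\psi_k(x_c)^2=v/16$. For a fixed unit vector $\mathbf e$ and $\omega\in\{-1,1\}^P$, set
$$x_c^\omega=x_c+\sum_k\omega_kt_k\psi_k(x_c)\,\mathbf e.$$

The function $\sum_k\omega_kt_k\psi_k$ is $\frac12$-Lipschitz. To see this, note that each $\psi_k$ is $1$-Lipschitz, and that $\psi_k(u)+\psi_\ell(u')\le\|u-u'\|$ when $u$ and $u'$ lie in the supports of distinct $\psi_k$ and $\psi_\ell$. Hence $x^\omega$ has the shape of $x$. Also $\|x_c^\omega\|\le R/2+\sqrt v/4\le R$.

Take $\omega$ uniform, and let $Z_c^t=x_c^\omega+(\sigma/a)\chi_c^t\,\mathbf e$ with independent standard normal $\chi_c^t$. Flipping $\omega_k$ moves only the agents with $\psi_k(x_c)>0$, by a total squared distance $v/4$. The two data laws have Kullback–Leibler divergence
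$$\frac{Ta^2}{2\sigma^2}\cdot\frac v4=\frac18.\tag{11}$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

For any output, the losses on these agents under the two signs sum to at least $v/8$. Their average risk is therefore at least $\frac12\cdot\frac v8\cdot\frac34$. Summing over $k$,
$$N\mathcal R_T(x)\ge\frac3{64}\,vP_x(v).\tag{12}$$

**Conclusion.** By Corollary B.1, (10) and (12),
$$N\Psi_x(v)\le4vP_x(v)+8238J_x(v)\le2^{18}N\mathcal R_T(x).\qquad∎$$

## D Markovian Sampling

*Proof of Theorem 5.1.*

**Upper bound.** We use the independent-block method (Yu, 1994). Let $T'=\lfloor T/(2q)\rfloor$. First suppose that the retained segments are independent and stationary. By convexity, their averaged matrices satisfy A1 with the same constants.

We next bound the noise by the classical covariance inequality for uniformly mixing sequences. Put $\delta_k=4^{-\lfloor k/\tau\rfloor}$. Cauchy–Schwarz with respect to the measure $|\mathsf Q_c^k(z,\cdot)-\pi_c|$ gives
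$$\|\mathsf Q_c^k\varepsilon_c(z)\|^2\le2\delta_k\big(\mathsf Q_c^k\|\varepsilon_c\|^2(z)+\sigma^2\big).$$
Integrating against $\pi_c$ and using Cauchy–Schwarz again,
$$\big|\mathbb E\langle\varepsilon_c(Z^0),\varepsilon_c(Z^k)\rangle\big|\le2\sqrt{\delta_k}\,\sigma^2.$$
The noise averaged over a segment thus has second moment at most
$$\frac2q\sum_{k\ge0}2\sqrt{\delta_k}\,\sigma^2=\frac{8\tau\sigma^2}q.$$

Since $T/(4q)\le T'\le T/(2q)$, the new problem has $v'=8\tau\sigma^2/(qa^2T')\in[16\tau v_T,32\tau v_T]$. Its logarithmic parameter is therefore at most $L$, and $T'\ge8\kappa L^2$. Theorem 4.4 and Lemma E.1(i) bound its error by $6\Psi_{\theta^\star}(32C_0\tau v_T)$.

For the actual chains, the conditional law of each retained segment, given the earlier ones, is within $4^{-q/\tau}$ of the stationary law in total variation. The joint law of all retained segments is thus within $NT4^{-q/\tau}\le Ne^{-L}$ of the idealized one. The averaged loss never exceeds $4R^2$, so the error changes by at most
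$$4R^2Ne^{-L}\le v_T/N\le\Psi_{\theta^\star}(32C_0\tau v_T).$$

**Lower bound.** In Appendix C, replace each i.i.d. sequence by the stationary chain that redraws its state from the same law with probability $1-4^{-1/\tau}\le2/\tau$, and otherwise stays put. This chain satisfies A4. Its number $n_0$ of fresh draws has mean at most $1+2T/\tau\le3T/\tau$.

Put $v=\tau v_T/3$. The sampling scheme enters Appendix C only through (9) and (11). For (9), Jensen's inequality gives
$$q_{ij}=\mathbb E(1-p_{ij})^{n_0}\ge(1-p_{ij})^{3T/\tau}\ge e^{-r_{ij}^2/v}.$$
For (11), revealing the redraw times can only increase the divergence, which is then at most $\frac{3T}{\tau}\cdot\frac{a^2}{2\sigma^2}\cdot\frac v4=\frac18$. The rest of the proof is unchanged. ∎

## E Technical Lemmas

**Lemma E.1.** *Let $x\in(\mathbb R^d)^N$ and $v>0$. Define $\Delta_\star,K,\Lambda,\alpha,\Delta$ as in Sections 3 and 4.2, with $x$ in place of $\theta^\star$.*

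*(i) The function $\Psi_x$ is nondecreasing, and $v/N\le\Psi_x(v)\le\min\{2v,\ v/N+3\Delta_\star\}$.*

*(ii) If $y$ has the shape of $x$, then $\Psi_y(v)\le4\Psi_x(4v)$.*

*(iii) With the convention $0\log(e/0)=0$,*
$$\Psi_x(v)\le\frac{Kv}N+9\Delta+3\alpha v\log\frac e\alpha+ve^{-\Lambda^2/(5v)}.$$

*Proof.* (i) Increasing $v$ increases $F_x$ and tightens the constraints in (1). Every partition has at least one block, so $F_x(v)\ge v$. The two trivial partitions give $F_x(v)\le\min\{Nv,\,v+N\Delta_\star\}$. Both $\rho_c=v$ and $\rho_c=2\|x_c-\bar x_{[N]}\|^2$ are feasible in (1), so $J_x(v)\le N\min\{v,2\Delta_\star\}$.

(ii) Relabel $y$ as in the definition of shape. Writing the scatter as a sum over pairs shows that $S_y\le4S_x$, so $F_y(v)\le4F_x(4v)$. If $\rho$ is feasible for $J_x(4v)$, then
$$4\rho_j+4\rho_ie^{\|y_i-y_j\|^2/v}\ge4\big(\rho_j+\rho_ie^{r_{ij}^2/(4v)}\big)\ge4r_{ij}^2\ge\|y_i-y_j\|^2.$$
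So $4\rho$ is feasible for $J_y(v)$.

(iii) Group the agents outside $O$ by nearest centre, and make each outlier a singleton. This gives $F_x(v)\le(K+\alpha N)v+N\Delta$.

Let $\delta_c=\min_k\|x_c-\mu_k\|$, and set
$$\rho_c=\begin{cases}v\log(e/\alpha),&c\in O,\\[2pt] 8\delta_c^2+\alpha v+ve^{-\Lambda^2/(5v)},&c\notin O.\end{cases}$$
With $u=r_{ij}^2/v$, we check that $\rho_j+\rho_ie^u\ge vu$ in four cases.

- If $i\in O$, then $\rho_i\ge v$, and $e^u\ge u$.
- If $i\notin O$ and $j\in O$, use $\alpha e^u\ge u+\log\alpha$.
- If $i,j\notin O$ and $r_{ij}\le2(\delta_i+\delta_j)$, then $r_{ij}^2\le8\delta_i^2+8\delta_j^2$.
- Otherwise, $i$ and $j$ have different nearest centres, and $r_{ij}\ge\Lambda-\delta_i-\delta_j\ge\Lambda-r_{ij}/2$. Hence $u\ge4\Lambda^2/(9v)$, and $ue^{-u}\le e^{-u/2}\le e^{-\Lambda^2/(5v)}$.

Thus $\rho$ is feasible in (1). Adding $\sum_c\rho_c$ to the bound on $F_x(v)$ and dividing by $N$ proves the claim. ∎
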